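# Scaling Laws of Transformer Operator Networks under Input Perturbations

Claude

*Autonomous unpublished manuscript*

## Abstract

Power scaling laws for Transformer operator networks assume that the input functions lie in a class of low intrinsic dimension. Measured inputs only lie near such a class. We determine, up to logarithmic factors, how many parameters and sensors keep the error below $\epsilon$ when the inputs are perturbed by $\delta$ in $L^p$, for every $2\le p\le\infty$. The perturbation enters through one explicit quantity $W$. It adds $W$ to the number of sensors, and it adds $W$ times the covering number of the input class to the number of parameters. Uniformly small perturbations cost nothing in the exponents. For every finite $p$, perturbations can break the model scaling law into two power laws. The sensor exponent stops growing at a critical intrinsic dimension smaller than two. A single five-block softmax Transformer attains both laws, and we prove matching lower bounds.

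## 1 Introduction

Operator networks replace repeated numerical solves by a learned map between function spaces. For general Lipschitz operators, their error decays only logarithmically in the model size (Lanthaler and Stuart, 2026). Power laws become possible when the inputs have few degrees of freedom.

Yan et al. (2026) proved such a law for Transformers. They consider a $\gamma$-Hölder operator from $C^\alpha$ functions of $d_1$ variables to $C^\beta$ functions of $d_2$ variables. Its input class $\mathcal U$ has $L^2$ covering dimension $d$. Up to logarithms, their network reaches error $\epsilon$ with $\epsilon^{-(d_1/\alpha)(1+2/\gamma)}$ sensors and $\epsilon^{-s}$ parameters, where
$$
s=s_0+\frac{2d_1}{\alpha}\Big(1+\frac2\gamma\Big),\qquad s_0=\frac d\gamma+\frac{d_2}{\beta}.
$$
This guarantee concerns inputs that belong exactly to $\mathcal U$. Model error and measurement error move the input into a neighborhood of $\mathcal U$, which is infinite-dimensional however thin it is.

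Related questions have been studied in finite dimensions. Nagler and Langer (2026) obtain optimal network sizes on exactly low-dimensional sets. Cloninger and Klock (2021) and Shen et al. (2025) give upper bounds on tubes around manifolds, with sizes that grow with the ambient dimension. Bubeck and Sellke (2021) show that Euclidean Lipschitz interpolation needs extra parameters. Egosi et al. (2025) and Kim et al. (2025) study robust memorization of finitely many points, leaving polynomial gaps between upper and lower bounds in general. These results do not answer the following question.

> *How many parameters and sensors does an operator network need when its inputs are only close to a low-dimensional class?*

For perturbations of size $\delta$ in $L^p$, define
$$
W=\begin{cases}\epsilon^{-d_1/(\alpha\gamma)}\,\big(\delta/\epsilon^{1/\gamma}\big)^p,&2\le p<\infty,\\ 0,&p=\infty,\end{cases}
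\qquad d_*=\frac{2d_1}{2\alpha+d_1},\qquad \bar d=\min\{d,d_*\}.
$$
Our contributions, stated up to logarithmic factors, are the following.

- **Model scaling.** The necessary and sufficient number of parameters is
$$N^\star=\epsilon^{-d/\gamma}\big(\epsilon^{-d_2/\beta}+W\big).$$
- **Sensor scaling.** The necessary and sufficient number of sensors is
$$n_x^\star=\epsilon^{-\bar d/\gamma}+W.$$
- **Data scaling.** If the input class is known, $n$ perturbed training functions give squared error $n^{-2/(2+s_0)}$ until the perturbation level is reached. This bound does not involve $W$.

The main difficulty is that $\mathcal U$ is covered in $L^2$ while the perturbation is controlled in $L^p$. An input can be far in $L^p$ from every element of the cover, and an $L^p$ cover can have a larger exponent. Memorizing a cover robustly is therefore insufficient. We build a forest of search trees in which every perturbed input misleads only a minority of the trees.

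Several ingredients are borrowed. The tree is a version of Indyk's (2001), and its flattening uses an idea of Blum (1992). Random rescaling into $\ell_\infty$ appears in Andoni (2009) and Bartal and Gottlieb (2015). The sampling density follows Cohen and Migliorati (2017) and Krieg and Ullrich (2021). Sinusoidal routing and the final two-level softmax partition of unity (POU) follow Yan et al. The parameter lower bound combines concentration with counting, as in Bubeck and Sellke.

**Organization.** Section 2 gives the setting, Section 3 the results, and Section 4 a proof sketch. The appendices contain complete proofs.

**Notation.** We write $[m]=\{1,\dots,m\}$, $t_+=\max\{t,0\}$, $\|\cdot\|_p$ for the $L^p([0,1]^{d_1})$ norm, and $|\cdot|$ for the Euclidean norm. Constants $c,C,\epsilon_0>0$ may change between occurrences. They depend only on $p$ and on the constants in the assumptions.

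## 2 Operator Learning Problem and Transformer Architecture

### 2.1 Problem setup

Let $\mathcal U$ be a class of functions on $[0,1]^{d_1}$. The operator $G$ maps it to functions on $\Omega_{\mathcal V}\subseteq[0,1]^{d_2}$, a domain with a probability measure $\rho_y$. A predictor $T$ has fixed sensors $\mathbf x_1,\dots,\mathbf x_{n_x}$. Its value $T(f)(\mathbf y)$ depends only on the readings $f(\mathbf x_j)$ and the query $\mathbf y$. The sensors may be chosen for the class $\mathcal U$.

**Definition 1 (Error under perturbation).** With $\alpha$ and $B_{\mathcal U}$ as in Assumption 2 below, set
$$
\mathcal E_{\delta,p}=\{e:\ \|e\|_{C^\alpha}\le B_{\mathcal U},\ \|e\|_p\le\delta\},
$$
$$
\operatorname{err}_{\delta,p}(T)=\sup_{u\in\mathcal U}\ \sup_{e\in\mathcal E_{\delta,p}}\|T(u+e)-G(u)\|_{L^2(\rho_y)}.
$$

### 2.2 Transformer architecture

We use the architecture of Yan et al. The input matrix $\mathbf X$ has $P$ columns: the sensor tokens $(\mathbf x_j,\mathbf 0,f(\mathbf x_j))$, the query token $(\mathbf 0,\mathbf y,0)$, and zero padding. It is embedded as
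$$\mathbf Z_0=\mathbf W_E\mathbf X+\mathbf b_E\mathbf 1^\top+\mathbf P_{\rm pos}\in\mathbb R^{D\times P}.$$
An attention head maps $\mathbf Z$ to $\mathbf V\mathbf Z\operatorname{softmax}((\mathbf K\mathbf Z)^\top\mathbf Q\mathbf Z)$, with softmax taken by columns. Each of $L$ blocks applies a linear map to its concatenated heads, and then a tokenwise ReLU network with one hidden layer. There are no residual connections. The prediction is a linear functional of $\mathbf Z_L$.

The size $N$ counts every entry, including zeros, of the weights, biases, positional matrix and readout. The number $M_{\max}\ge1$ bounds their magnitudes. Our construction uses only the positional encoding $\mathbf p_a=(\cos\frac{2\pi a}P,\sin\frac{2\pi a}P)$. Our lower bounds allow any positional matrix.

## 3 Main Results

### 3.1 Assumptions

These are the three assumptions of Yan et al., with $d>0$. For integer $\alpha$, the space $C^\alpha$ means $C^{\alpha-1,1}$.

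**Assumption 1 (Operator).** For some $\gamma\in(0,1]$ and all $u,u'\in\mathcal U$,
$$\|G(u)-G(u')\|_{L^2(\rho_y)}\le L_G\|u-u'\|_2^\gamma.$$

**Assumption 2 (Inputs).** For some $\alpha>0$ and $B_{\mathcal U}>1$, every $u\in\mathcal U$ has $\|u\|_{C^\alpha}\le B_{\mathcal U}$. For each $r\in(0,1]$, the class $\mathcal U$ contains an $r$-cover of itself in $L^2$ with at most $C_1r^{-d}$ elements.

**Assumption 3 (Outputs).** For some $\beta\in(0,1]$, every $u\in\mathcal U$ has $\|G(u)\|_{C^\beta}\le B_{\mathcal V}$.

### 3.2 Approximation theory: model and sensor scaling laws

**Theorem 1 (Approximation under perturbation).** Suppose Assumptions 1–3 hold. Let $2\le p\le\infty$, $0<\epsilon<\epsilon_0$ and $0\le\delta\le\epsilon^{1/\gamma}\log^{-3}(1/\epsilon)$. There are sensors and a five-block Transformer $T$ with $\operatorname{err}_{\delta,p}(T)\le\epsilon$ and
$$
N\le N^\star\log^C\tfrac1\epsilon,\qquad n_x\le n_x^\star\log^C\tfrac1\epsilon,\qquad D\le C\log\tfrac1\epsilon,\qquad M_{\max}\le\epsilon^{-C}.
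$$

**Theorem 2 (Lower bounds).** Fix $\alpha,\beta,\gamma,d,d_1,d_2$, and let $\rho_y$ be uniform on $[0,1]^{d_2}$. For each statement below, there is one pair $(\mathcal U,G)$, satisfying Assumptions 1–3 with suitable constants, for which it holds for all $2\le p\le\infty$, $\delta\ge0$ and $0<\epsilon<\epsilon_0$.

**(a)** Every predictor with $\operatorname{err}_{\delta,p}\le\epsilon$ has $n_x\ge c\,n_x^\star$.

**(b)** Every Transformer with $\operatorname{err}_{\delta,p}\le\epsilon$, whatever its sensors, satisfies
$$L^2N\log(NM_{\max}/\epsilon)\ge c\,N^\star.$$

**(c)** Suppose $\gamma=1$ and $d$ is an integer. The class is a bi-Lipschitz image $\{u_\theta:\theta\in[0,1]^d\}$ of the cube in $L^2$, and $G(u_\theta)\equiv\theta_1$. Whenever $W\ge C$, every Transformer with $\operatorname{err}_{\delta,p}\le\epsilon$ satisfies
$$L^2N\log(NM_{\max}/\epsilon)\ge c\,\epsilon^{-d}\,W\log^{-2}(1/\epsilon).$$

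The proofs are in Appendices A and B. The bounds match up to logarithms for networks of polylogarithmic depth and polynomial weight magnitude. The restriction on $\delta$ is also necessary up to its logarithm: on the class in (a), every predictor has error at least $c\delta^\gamma$ for small $\delta$. We note four consequences.

- **A broken model scaling law.** Up to logarithms, the best worst-case error at size $N$ is
$$
\max\Big\{N^{-1/s_0},\ \ (\delta^p/N)^{\gamma/(d+p+d_1/\alpha)},\ \ \delta^\gamma\Big\}.
$$
The middle term is absent for $p=\infty$. For finite $p$, it dominates on a polynomially long range of sizes exactly when $d_1/(\alpha\gamma)>d_2/\beta$. By (c), this cost arises even when the task is to read off one parameter of a $d$-parameter family.

- **A critical intrinsic dimension.** When $W\le1$, the sensor exponent is $d/\gamma$ up to $d=d_*$. It equals $d_*/\gamma$ for every larger finite $d$.

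- **Small networks must be unstable.** Suppose $T$ is $\epsilon$-accurate on the class in (b), and $\gamma$-Hölder in $L^2$ with constant $\Lambda$ on the $C^\alpha$ ball of radius $2B_{\mathcal U}$. Then $\operatorname{err}_{\delta,2}(T)\le2\epsilon$ for $\delta=(\epsilon/\Lambda)^{1/\gamma}$. Hence $N\gtrsim\Lambda^{-2/\gamma}\epsilon^{-(d+d_1/\alpha)/\gamma}$, up to logarithms.

- **Comparison with the unperturbed bounds.** Both exponents improve on those of Yan et al. for every $\delta$ allowed in Theorem 1. For example, let $d=8$, $d_1=3$, $d_2=2$ and $\alpha=\beta=\gamma=1$, and omit logarithms.

| Setting | Parameters | Sensors |
|---|---|---|
| Yan et al., $\delta=0$ | $\epsilon^{-28}$ | $\epsilon^{-9}$ |
| Optimal, $\delta\approx\epsilon$, $p=\infty$ | $\epsilon^{-10}$ | $\epsilon^{-6/5}$ |
| Optimal, $\delta\approx\epsilon$, any finite $p\ge2$ | $\epsilon^{-11}$ | $\epsilon^{-3}$ |

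### 3.3 Generalization theory and data scaling law

Let $(u_i,e_i)$, $i\in[n]$, be i.i.d. from any law on $\mathcal U\times\mathcal E_{\delta,p}$. We observe the readings of $u_i+e_i$ and the labels $G(u_i)(\mathbf y_{ij})+\xi_{ij}$ for $j\in[n_y]$. The queries have law $\rho_y$. The noises are centered and sub-Gaussian with variance proxy $\sigma^2$. Input pairs, queries and noises are mutually independent. The risk is
$$\mathcal L(T)=\mathbb E\|T(u+e)-G(u)\|^2_{L^2(\rho_y)}.$$

**Theorem 3 (Generalization).** Under the hypotheses of Theorem 1, there is a finite class $\mathcal H$ of Transformers with the sizes stated there, clipped to $[-B_{\mathcal V},B_{\mathcal V}]$. The class depends on $\mathcal U$ but not on $G$, and its least-squares minimizer $\widehat T$ satisfies
$$
\mathbb E\,\mathcal L(\widehat T)\le16\epsilon^2+C\Big(1+\frac{\sigma^2}{n_y}\Big)\frac{\epsilon^{-s_0}\log^C(1/\epsilon)}{n}.
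$$

The proof is in Appendix C. Taking $\epsilon=n^{-1/(2+s_0)}$, as long as the condition on $\delta$ permits, gives the rate in the introduction.

## 4 Proof Sketch

### 4.1 Theorem 1

Let $r\approx\epsilon^{1/\gamma}$, and cover $\mathcal U$ by $K\lesssim r^{-d}$ anchors.

**Step 1: Oracle approximation.** Smoothness reduces the problem to about $r^{-d_1/\alpha}$ grid values. A perturbation exceeds $Cr$ at only about $W$ of them. Importance sampling keeps about $r^{-\bar d}+W$ nodes while preserving distances in $\mathcal U$.

We then build about $1+W$ search trees, each with at most $2K$ leaves and its own random tolerance at every sensor. A perturbation can mislead a tree only by exceeding one of its tolerances. The $L^2$ bound and the count $W$ together limit how many trees this can happen to. A soft vote therefore locates a nearby anchor.

**Step 2: Transformer realization.** The trees may be deep, but each leaf can be scored with $O(\log K)$ threshold tests. One softmax then evaluates a whole tree. Two more attention layers perform the vote and the two-level POU.

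### 4.2 Theorems 2 and 3

With too few sensors, either a localized input is missed or a perturbation falsifies every reading. For the parameter bound, we draw $K$ random pairs of oscillating inputs. A fixed network separates one pair robustly with probability at most $e^{-cW}$, so about $KW$ bits are needed. For generalization, only the table of anchor values depends on $G$, and its size does not involve $W$.

## 5 Conclusion

**Conclusion.** Input perturbations add to the sensor count and multiply into the parameter count. The intrinsic dimension and the output class determine the model exponent under uniformly small perturbations. Under $L^p$ perturbations with finite $p$, the input smoothness and spatial dimension can enter as well.

**Limitation.** We do not determine the logarithmic factors or treat $p<2$. The construction uses knowledge of $\mathcal U$. The data exponent is an upper bound only, and we do not study gradient training or report experiments.

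# Appendix

## A Proof of Theorem 1

Set $r=\epsilon^{1/\gamma}\log^{-3}(1/\epsilon)$, so that $\delta\le r$. Put $\lambda=\log(1/r)$ and $\kappa=r^{-\bar d}$. Divide the input domain into cubes of side $1/\lceil r^{-1/\alpha}\rceil$, and place the same interior tensor grid of $\lceil\alpha\rceil^{d_1}$ nodes in each. The resulting grid $\Gamma$ has $\nu\asymp r^{-d_1/\alpha}$ nodes. Let $W_r=\nu(\delta/r)^p\le\nu$, with $W_r=0$ for $p=\infty$.

All lemmas are proved in Appendix D.

### A.1 Oracle approximation

**Lemma 1 (Sparse quadrature).** There are $n_x\le C\lambda(\kappa+W_r)$ distinct nodes $\mathbf x_j\in\Gamma$ and weights $w_j>0$ with $\sum_jw_j\le2$ for which the following holds. Write $|f|_w^2=\sum_jw_jf(\mathbf x_j)^2$.

1. For $f\in\mathcal U-\mathcal U$, we have $\|f\|_2\le C(|f|_w+r)$ and $|f|_w\le C(\|f\|_2+r)$.
2. For $e\in\mathcal E_{\delta,p}$, we have $|e|_w\le Cr$, and at most $W_r$ sensors satisfy $|e(\mathbf x_j)|>Cr$.

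Fix these sensors and an $r$-cover $u_1,\dots,u_K\in\mathcal U$ with $K\le C_1r^{-d}$. For a positive vector $\tau$, define $\|\mathbf z\|_\tau=\max_j|z_j|/\tau_j$. Inside this norm, a function stands for its vector of readings.

**Lemma 2 (Random tolerances).** There are $m\le C\lambda(1+W_r)$ vectors $\tau^1,\dots,\tau^m\in[r,\infty)^{n_x}$ with two properties.

1. For every $u\in\mathcal U$ and $e\in\mathcal E_{\delta,p}$, there is $k$ with $\|u-u_k\|_2\le2r$ such that $\|u+e-u_k\|_{\tau^t}\le2$ for at least $3m/4$ indices $t$.
2. For all $t,i,k$, we have $\|u_i-u_k\|_2\le Cr\sqrt\lambda\,(1+\|u_i-u_k\|_{\tau^t})$.

**Lemma 3 (A search tree as one softmax).** Let $J=\lceil\log_2(2K)\rceil$ and $\tau\in[r,\infty)^{n_x}$. There are at most $2K$ leaves $\ell=1,2,\dots$, each with an anchor index $i(\ell)$ and a score
$$
\Xi_\ell(\mathbf z)=-\ell-\frac{2K}{r}\sum_{(j,\pm,\theta)\in\mathcal I_\ell}(\pm z_j-\theta)_+,\qquad|\mathcal I_\ell|\le J,\quad|\theta|\le B_{\mathcal U},
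$$
with the following property. If $\|\mathbf z-u_k\|_\tau\le2$ and $\|u_{i(\ell)}-u_k\|_\tau>12J^2$, then $\Xi_\ell(\mathbf z)\le\max_{\ell'}\Xi_{\ell'}(\mathbf z)-1$.

Apply Lemma 3 to each $\tau^t$, obtaining scores $\Xi_{t\ell}$ and indices $i(t,\ell)$. The Johnson–Lindenstrauss lemma gives vectors $\mathbf c_1=\mathbf 0,\mathbf c_2,\dots,\mathbf c_K$ of dimension $O(\lambda)$ with
$$\|u_i-u_k\|_2\le|\mathbf c_i-\mathbf c_k|\le2\|u_i-u_k\|_2.$$
Let $M=6\log(2K/r^2)$ and $R=Cr\lambda^{5/2}$, with $C$ large. For readings $\mathbf z$, define
$$
q_{t\ell}=\operatorname{softmax}_\ell(M\Xi_{t\ell}),\qquad
\Delta_{ti}=\sum_\ell q_{t\ell}\,|\mathbf c_{i(t,\ell)}-\mathbf c_i|^2,
$$
$$
\psi_i=\frac1m\sum_{t=1}^me^{-\Delta_{ti}/(16R^2)},\qquad
\pi_i=\operatorname{softmax}_i\Big(-\frac M{1+\psi_i}\Big).
$$

For the output domain, let $r_y=r^{\gamma/\beta}$. Take an $r_y$-cover $\mathbf y_1,\dots,\mathbf y_{C_V}\in\Omega_{\mathcal V}$ with $C_V\le Cr_y^{-d_2}$, and set
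$$
M_y=\frac{\log(2C_Vr_y^{-\beta})}{3r_y^2},\qquad
\eta_l(\mathbf y)=\operatorname{softmax}_l\big(2M_y\mathbf y^\top\mathbf y_l-M_y|\mathbf y_l|^2\big).
$$
Lemma 2 of Yan et al. states that, under Assumption 3,
$$
\sup_{\mathbf y\in\Omega_{\mathcal V}}\Big|G(u_i)(\mathbf y)-\sum_lG(u_i)(\mathbf y_l)\,\eta_l(\mathbf y)\Big|\le(2^\beta+1)B_{\mathcal V}r_y^\beta.\tag{1}
$$
For a table $\mathbf A\in[-B_{\mathcal V},B_{\mathcal V}]^{K\times C_V}$, our oracle is
$$T_{\mathbf A}(\mathbf z,\mathbf y)=\sum_{i,l}\pi_i(\mathbf z)\,\eta_l(\mathbf y)\,A_{il}.$$

### A.2 Transformer realization

**Lemma 4 (Five-block realization).** For every such table, a five-block Transformer approximates $T_{\mathbf A}$ within $r$, uniformly over $|z_j|\le2B_{\mathcal U}$ and $\mathbf y\in\Omega_{\mathcal V}$. It has $D\le C\lambda$, $M_{\max}\le r^{-C}$ and
$$N\le C\lambda^2r^{-d}\big(r^{-\gamma d_2/\beta}+W_r\big).$$

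### A.3 Proof of Theorem 1

Fix $u$ and $e$, and take $k$ from Lemma 2(1). Call $t$ *good* if $\|u+e-u_k\|_{\tau^t}\le2$. For good $t$, Lemmas 2(2) and 3 give
$$
\Delta_{tk}\le\big(Cr\sqrt\lambda\,(1+12J^2)\big)^2+2Ke^{-M}(4B_{\mathcal U})^2\le R^2.
$$
Hence $\psi_k\ge\frac34e^{-1/16}>0.7$.

Call $i$ *far* if $|\mathbf c_i-\mathbf c_k|\ge9R$. For far $i$ and good $t$, Minkowski's inequality gives $\sqrt{\Delta_{ti}}\ge8R$. Thus $\psi_i\le\frac14+e^{-4}<0.27$. Since $1/1.27-1/1.7>1/6$, the far indices have total $\pi$-weight at most $Ke^{-M/6}\le r^2$.

Every other anchor is within $9R+2r$ of $u$ in $L^2$. With $A_{il}=G(u_i)(\mathbf y_l)$, Assumption 1 and (1) yield
$$
\operatorname{err}_{\delta,p}(T_{\mathbf A})\le L_G(9R+2r)^\gamma+2B_{\mathcal V}r^2+3B_{\mathcal V}r^\gamma
\le C\epsilon\log^{-\gamma/2}\tfrac1\epsilon\le\frac\epsilon2.\tag{2}
$$
Lemma 4 adds at most $r\le\epsilon/2$. Substituting the value of $r$ into Lemmas 1 and 4 gives the size bounds. ∎

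## B Proof of Theorem 2

Fix a nonzero smooth function $0\le\phi\le\frac12$ with compact support in the open unit cube. For a cell $Q$ of a uniform partition of side $h$, let $\phi_Q$ be its rescaled copy on $Q$. We take $\phi$ small enough that, for every such partition,
$$\Big\|\sum_Qa_Q\phi_Q\Big\|_{C^\alpha}\le\tfrac12h^{-\alpha}\max_Q|a_Q|.$$

### B.1 Sensors: part (a)

For each dyadic $r\le1$, let $h_r=1/\lfloor r^{-\bar d/d_1}\rfloor$. The class $\mathcal U$ consists of $0$ and, for every such $r$, the constant function $r$ and the $h_r^{-d_1}$ bumps $rh_r^{-d_1/2}\phi_Q$.

Each bump has $C^\alpha$ norm at most $r^{1-\bar d/d_*}\le1$ and $L^2$ norm $r\|\phi\|_2$. Zero and the elements of scales above $r'$ form an $r'$-cover, so Assumption 2 holds. Let $G(u)$ be the constant function $\|u\|_2^\gamma$. It satisfies Assumptions 1 and 3.

Choose a dyadic $r\asymp\epsilon^{1/\gamma}$ with $(r\|\phi\|_2)^\gamma>2\epsilon$. If $n_x<h_r^{-d_1}$, some bump has the same readings as $0$, which contradicts the error bound. Hence $n_x\ge c\epsilon^{-\bar d/\gamma}$.

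Now let $p<\infty$. Take a smooth nonnegative partition of unity formed by lattice translates of a fixed compactly supported function, rescaled to mesh $h=(Cr)^{1/\alpha}$. Let $e$ be $r$ times the sum of those members whose supports contain a sensor. Then $0\le e\le r$, and $e=r$ at every sensor. For $C$ large,
$$\|e\|_{C^\alpha}\le1,\qquad\|e\|_p^p\le C'n_xr^{p+d_1/\alpha}.$$
The input $0+e$ has the same readings as the constant $r$. The error bound therefore forces $\|e\|_p>\delta$, which gives $n_x\ge cW$. ∎

Taking $e$ equal to a dyadic constant in $(\delta/2,\delta]$ proves the error floor stated in Section 3.2.

### B.2 Counting and concentration

**Lemma 5 (Counting Transformers).** For $B>0$ and $\eta\in(0,\frac12]$, there is a family $\mathcal F(B,\eta)$ of at most $e^B$ predictors with the following property. Every Transformer with $CL^2N\log(NM_{\max}/\eta)\le B$, with any sensors, is within $\eta$ of a member. The approximation is uniform over queries and over inputs of $C^\alpha$ norm at most $2B_{\mathcal U}$.

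From now on the scales are $r=2^{-\alpha\iota}$, for integers $\iota\ge\iota_0$. At scale $r$, use the $\nu_r=r^{-d_1/\alpha}$ cells of side $2^{-\iota}$, and write $f_\xi=r\sum_Q\xi_Q\phi_Q$. Let $\mu_r$ be the standard Gaussian measure conditioned on $[-1,1]^{\nu_r}$.

**Lemma 6 (Random pairs).** Fix $\vartheta>0$, a finite orthonormal family $\{g_j\}\subset L^2$, and integers $K_r\in[r^{-d/2},2r^{-d}]$. For each $i\in[K_r]$, fix a base $b_{r,i}$ with $\|b_{r,i}\|_{C^\alpha}\le B_{\mathcal U}$, and two targets $v_{r,i}^\pm$ at $L^2(\rho_y)$ distance at least $r^\gamma$. Draw all $f^\pm_{r,i}=f_{\xi^\pm_{r,i}}$ independently, with $\xi_{r,i}^\pm\sim\mu_r$.

If $\iota_0$ is large enough, independently of the bases and targets, then both statements below hold with probability at least $3/4$.

1. Every $\|f^\pm_{r,i}\|_2\ge cr$. Any two distinct members $f,f'$ of $\{f^\pm_{r,i}\}\cup\{g_j\}$ satisfy $|\langle f,f'\rangle|\le\vartheta\|f\|_2\|f'\|_2$.
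2. Let $r$ be any scale, $2\le p<\infty$ and $\delta\ge0$. Suppose a Transformer $T$ satisfies
$$\|T(b_{r,i}+f_{r,i}^\pm+e)-v_{r,i}^\pm\|_{L^2(\rho_y)}\le r^\gamma/8$$
for all $i$, both signs and all $e\in\mathcal E_{\delta,p}$. Then
$$L^2N\log(NM_{\max}/r)\ge cK_r\lfloor\nu_r(\delta/r)^p\rfloor.$$

### B.3 Parameters: part (b)

Take $K_r=\lceil r^{-d}\rceil$, zero bases, no functions $g_j$, and $\vartheta=\frac12$. Divide the output cube into $\nu_r'$ cells of side $1/\lfloor r^{-\gamma/\beta}\rfloor$, with analogous bumps $\phi'_Q$. Using independent fair bits $\omega_{r,i,Q}\in\{0,1\}$, set
$$v^-_{r,i}=0,\qquad v^+_{r,i}=r^\gamma\Big(1+\sum_Q\omega_{r,i,Q}\,\phi'_Q\Big).$$
Let $\mathcal U=\{0\}\cup\{f^\pm_{r,i}\}$, with $G(0)=0$ and $G(f^\pm_{r,i})=v^\pm_{r,i}$.

Assumption 2 holds as in part (a), and the choice of output mesh gives Assumption 3. On the event of Lemma 6, an element of scale $r$ is at distance at least $cr$ from every other element. Its output is bounded by $2r^\gamma$. This gives Assumption 1.

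Condition on the functions $f^\pm_{r,i}$. Put $c_0=\|\phi'\|_{L^2}/8$, and fix $T\in\mathcal F(K_r\nu_r'/16,\,c_0r^\gamma)$. For each $i$, the bit vectors satisfying
$$\|T(f^+_{r,i})-v^+_{r,i}\|_{L^2(\rho_y)}\le2c_0r^\gamma$$
have pairwise Hamming distance at most $\nu_r'/4$. By Hoeffding's inequality, their total probability is at most $e^{-\nu_r'/8}$. The probability that some member of the family satisfies the inequality for all $i$ is therefore at most $e^{-K_r\nu_r'/16}$.

For large $\iota_0$, these probabilities sum over the scales to less than $1/4$. Fix an outcome where none of these events occurs and Lemma 6 applies. Given $\epsilon$, take the smallest scale with $c_0r^\gamma\ge\epsilon$. For a Transformer with error at most $\epsilon$, Lemma 5 gives
$$L^2N\log(NM_{\max}/\epsilon)\ge cK_r\nu_r'.$$
For finite $p$, Lemma 6(2) also gives the lower bound $cK_r\lfloor\nu_r(\delta/r)^p\rfloor$. Averaging the two bounds proves (b), because $\nu_r'\ge1$ absorbs the rounding. ∎

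### B.4 A parametrized family: part (c)

Fix smooth orthonormal functions $g_1,\dots,g_d$. At each scale, choose $K_r=\lfloor cr^{-d}\iota^{-2}\rfloor$ centers $a\in[0,1]^d$ so that the balls $B(a,2r)$, over all scales, are disjoint and lie in the cube. This is possible by giving scale $\iota$ its own slab of width $\iota^{-2}$.

Apply Lemma 6 with bases $b_a=\sum_ja_jg_j$, constant targets $v_a^\pm=a_1\pm r$, and $\vartheta=1/(2d+4)$. Let $a^\pm=a\pm(r,0,\dots,0)$, and define
$$
t_a^\pm(\theta)=\Big(1-\frac{|\theta-a^\pm|}r\Big)_+,\qquad
u_\theta=\sum_{j=1}^d\theta_jg_j+\sum_{a,\pm}t_a^\pm(\theta)\,(f_a^\pm\mp rg_1).
$$
Here $r$ is the scale of $a$. At most one tent $t_a^\pm$ is nonzero at each $\theta$. Hence the family is bounded in $C^\alpha$ by a constant depending only on the $g_j$, and $\theta\mapsto u_\theta$ is Lipschitz into $L^2$.

The difference $u_\theta-u_{\theta'}$ is a combination of the $g_j$ and at most two functions $f_a^\pm/r$. By Lemma 6(1), their Gram matrix is bounded below by $cI$. Each coordinate of $\theta-\theta'$ is a signed sum of at most three coefficients of this combination. Thus $|\theta-\theta'|\le C\|u_\theta-u_{\theta'}\|_2$, and $G(u_\theta)\equiv\theta_1$ satisfies Assumptions 1–3.

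Finally, $u_{a^\pm}=b_a+f_a^\pm$ and $G(u_{a^\pm})=v_a^\pm$. Lemma 6(2), applied at the smallest scale $r\ge8\epsilon$, proves (c). ∎

## C Proof of Theorem 3

Let $\mathcal H$ consist of the clipped networks of Lemma 4 for all tables with entries in $\epsilon\mathbb Z\cap[-B_{\mathcal V},B_{\mathcal V}]$. Then $\log|\mathcal H|\le\epsilon^{-s_0}\log^C(1/\epsilon)$. Rounding the table in (2) gives $T^*\in\mathcal H$ with $\mathcal L(T^*)\le4\epsilon^2$.

For $T\in\mathcal H$, write $g_{ij}=T(u_i+e_i)(\mathbf y_{ij})-G(u_i)(\mathbf y_{ij})$, and set
$$Y_i=\frac1{n_y}\sum_jg_{ij}^2\le4B_{\mathcal V}^2,\qquad Z_i(T)=Y_i-\frac2{n_y}\sum_j\xi_{ij}g_{ij}.$$
The estimator $\widehat T$ minimizes $\sum_iZ_i(T)$. With $t^{-1}=4B_{\mathcal V}^2+4\sigma^2/n_y$, integrating the noise first gives
$$\mathbb Ee^{-tZ_i(T)}\le\mathbb Ee^{-tY_i/2}\le1-t\mathcal L(T)/4\le e^{-t\mathcal L(T)/4}.$$
Independence and Jensen's inequality now yield
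$$\mathbb E\max_{T\in\mathcal H}\Big(\frac{nt}4\mathcal L(T)-t\sum_iZ_i(T)\Big)\le\log|\mathcal H|.$$
Evaluate the maximum at $\widehat T$ and use $\sum_iZ_i(\widehat T)\le\sum_iZ_i(T^*)$. This gives
$$\mathbb E\mathcal L(\widehat T)\le4\mathcal L(T^*)+\frac{4\log|\mathcal H|}{nt}.\qquad∎$$

## D Proofs of Supporting Lemmas

We use the following Chernoff bound. If $S$ is a sum of independent variables in $[0,b]$, then $\mathbb Ee^{S/b}\le e^{2\mathbb ES/b}$, so
$$\Pr(S>2\,\mathbb ES+by)\le e^{-y}.\tag{3}$$

### D.1 Proof of Lemma 1

**Step 1: Local estimates.** Let $Q$ be a cube of side $h$ in the domain, and let $\|f\|_{C^\alpha}\le2B_{\mathcal U}$. On $Q$, the function $f$ is within $Ch^\alpha$ of a polynomial of degree less than $\lceil\alpha\rceil$. Equivalence of norms on these polynomials gives
$$\sup_Q|f|\le C\Big(\frac1{|Q|}\int_Q|f|+h^\alpha\Big).\tag{4}$$
For a grid cell, the same argument allows the maximum over its nodes in place of the average. Write $|f|_\Gamma^2=\nu^{-1}\sum_\Gamma f^2$. We obtain
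$$\|f\|_2\le C(|f|_\Gamma+r),\qquad|f|_\Gamma\le C(\|f\|_2+r),\tag{5}$$
$$\|f\|_\infty\le C(h^{-d_1/2}\|f\|_2+h^\alpha)\qquad(0<h\le1).\tag{6}$$
By (6) and Assumption 2, there is a set $F\subset\mathcal U$ with $|F|\le r^{-C}$ that is an $r$-cover of $\mathcal U$ in the uniform norm.

**Step 2: A sampling density.** We find $\omega\ge\frac12$ on $\Gamma$, with mean one, such that
$$f(\mathbf x)^2\le C\kappa\,\omega(\mathbf x)\,(|f|_\Gamma^2+r^2)\qquad(f\in\mathcal U-\mathcal U,\ \mathbf x\in\Gamma).\tag{7}$$
If $d\ge d_*$, take $\omega=1$, and use (5) and (6) with $h^{\alpha+d_1/2}=r$.

Otherwise $d<d_*<2$. Let $V_i$ be the span of covers of $\mathcal U$ at radii $r,r/2,\dots,2^{-i}r$, so that $\dim V_i\le C\kappa2^{id}$. Let $\omega_i$ be the average of the squares of an orthonormal basis of $V_i$, or $1$ if $V_i=\{0\}$. Then $\int\omega_i=1$, and every $g\in V_i$ satisfies $g^2\le(\dim V_i)\,\omega_i\|g\|_2^2$.

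Successive approximation by the covers gives $f=\sum_{i\ge0}g_i$ in $L^2$, with $g_i\in V_i$ and $\|g_i\|_2\le C2^{-i}(\|f\|_2+r)$. By Cauchy–Schwarz,
$$f^2\le C\kappa\,\widetilde\omega\,(\|f\|_2+r)^2\quad\text{almost everywhere},$$
where $\widetilde\omega$ is the probability density proportional to $\sum_i2^{-i(1-d/2)}\omega_i$. Let $\omega(\mathbf x)$ be the average of $(1+\widetilde\omega)/2$ over the cell containing $\mathbf x$. Then (4) and (5) give (7).

**Step 3: Sampling.** Draw $n'=\lceil C\lambda(\kappa+W_r)\rceil$ nodes independently, with probabilities $\omega/\nu$. Give a draw at $\mathbf x$ the weight $1/(n'\omega(\mathbf x))\le2/n'$. Merge repeated nodes by adding their weights. Then $\mathbb E|f|_w^2=|f|_\Gamma^2$.

By (7) and Bernstein's inequality, each $f\in F-F$ satisfies
$$\big||f|_w^2-|f|_\Gamma^2\big|\le\tfrac12(|f|_\Gamma^2+r^2)$$
except with probability $2e^{-cn'/\kappa}$. By (3), with probability at least $0.9$, all weights are at most $2/\nu+2\log(10\nu)/n'$. A union bound gives an outcome with all these properties. In particular, $w_jW_r\le C$ for every $j$. Uniform approximation by $F$, together with (5), proves assertion 1.

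**Step 4: Perturbations.** Assertion 2 is immediate for $p=\infty$. Otherwise, let $a_j$ be the average of $|e|$ on the cell containing $\mathbf x_j$. By (4), $|e(\mathbf x_j)|\le C(a_j+r)$. The sensors are distinct nodes of $\Gamma$, so Jensen's inequality gives
$$\sum_ja_j^p\le\nu\delta^p=W_rr^p.$$
Thus at most $W_r$ of the $a_j$ exceed $r$, and $\sum_jw_ja_j^p\le Cr^p$. Since $p\ge2$ and $\sum_jw_j\le2$, Hölder's inequality gives $|e|_w\le Cr$. ∎

### D.2 Proof of Lemma 2

For each $f\in F$, fix $k(f)$ with $\|f-u_{k(f)}\|_2\le r$. Given $u$ and $e$, choose $f\in F$ with $\|u-f\|_\infty\le r$, and put $e'=u+e-f$. Then $\|u-u_{k(f)}\|_2\le2r$. By Lemma 1, there is $b=Cr\ge r$ such that
$$|f-u_{k(f)}|_w\le b,\qquad|e'|_w\le b,\qquad\#\{j:|e'(\mathbf x_j)|>b\}\le W_r.$$

Draw independent uniform variables $U_{tj}\in(0,1)$, and set
$$\tau_j^t=b\max\big\{1,\sqrt{32U_{tj}/w_j}\big\},\qquad
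\chi_j(\mathbf z)=\mathbf 1\{|z_j|>b\}\,\frac{w_jz_j^2}{32b^2}.$$
Then $|z_j|>\tau^t_j$ exactly when $U_{tj}<\chi_j(\mathbf z)$. Moreover,
$$\frac{|\mathbf z|_w^2-2b^2}{32b^2}\le\sum_j\chi_j(\mathbf z)\le\frac{|\mathbf z|_w^2}{32b^2}.\tag{8}$$

Take $m=\lceil C\lambda(1+W_r)\rceil$ and $y=\log\big(10(mn_x+|F|+mK^2)\big)=O(\lambda)$. We choose $C$ so that $W_r(2+y)+y\le m/8$. Each event below fails with probability at most $e^{-y}$, so some outcome satisfies them all.

- **(E1)** For each $j\in[n_x]$ and $a\in[m]$, we have $\#\{t:U_{tj}\le a/m\}\le2a+y$. This follows from (3).
- **(E2)** For each $f\in F$, we have $\#\{t:\|f-u_{k(f)}\|_{\tau^t}>1\}\le m/16+y$. This follows from (3) and (8).
- **(E3)** For each $t,i,k$ with $|u_i-u_k|_w>0$, the positive multiple $\mathbf z$ of $u_i-u_k$ with $|\mathbf z|_w^2=(32y+2)b^2$ has $\|\mathbf z\|_{\tau^t}>1$. By (8), the failure probability is at most $\exp(-\sum_j\chi_j(\mathbf z))\le e^{-y}$.

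Event (E1) implies $\#\{t:U_{tj}<x\}\le2mx+2+y$ for all $x\ge0$. Hence, simultaneously for every possible $e'$,
$$
\#\{t:\|e'\|_{\tau^t}>1\}\le\sum_{j:\,|e'(\mathbf x_j)|>b}\big(2m\chi_j(e')+2+y\big)\le\frac m{16}+W_r(2+y).
$$
Together with (E2), this excludes at most $m/4$ indices. The triangle inequality proves assertion 1.

By homogeneity, (E3) gives $|u_i-u_k|_w\le b\sqrt{32y+2}\,\|u_i-u_k\|_{\tau^t}$. Lemma 1(1) then proves assertion 2. ∎

### D.3 Proof of Lemma 3

**Step 1: The tree.** Each node carries a set $A\subseteq[K]$, and the root carries $[K]$. If the anchors in $A$ have $\tau$-diameter at most $12J^2$, the node is a leaf, and $i(\ell)$ is any member of $A$.

Otherwise, their readings at some sensor $j$ have range greater than $12J^2\tau_j$. For a choice of sign, put
$$a=\min_{i\in A}\big(\pm u_i(\mathbf x_j)\big),\qquad A(q)=\{i\in A:\ \pm u_i(\mathbf x_j)\le a+6q\tau_j\}.$$
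The sets $A(J^2)$ for the two signs are disjoint. Choose the sign for which $|A(J^2)|\le|A|/2$. Since $|A(0)|\ge1$ and $|A(J^2)|<2^J$, some integer $0\le q<J^2$ satisfies $|A(q+1)|\le2^{1/J}|A(q)|$.

The *light* child carries $A(q+1)$, and the *heavy* child carries $A\setminus A(q)$. Both are nonempty proper subsets of $A$. The test at this node is $(j,\pm,\theta)$ with $\theta=a+(6q+3)\tau_j$. This threshold lies within the range of the signed readings, so $|\theta|\le B_{\mathcal U}$.

The two children satisfy
$$|A(q+1)|^{1+1/J}+|A\setminus A(q)|^{1+1/J}\le\big(|A(q)|+|A\setminus A(q)|\big)|A|^{1/J}=|A|^{1+1/J}.$$
By induction, there are at most $K^{1+1/J}\le2K$ leaves. A light edge at least halves the set, so each path has at most $J$ light edges.

**Step 2: The scores.** Number the leaves so that every light subtree precedes its heavy sibling. Let $\mathcal I_\ell$ list the tests at the light edges on the path to $\ell$.

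Under the hypothesis of the lemma, leaf $\ell$ does not carry $k$. Consider the first edge on its path at which $k$ is lost.

*If this edge is light,* then $\pm u_k(\mathbf x_j)>\theta+3\tau_j$, so $\pm z_j-\theta>\tau_j\ge r$. Hence $\Xi_\ell<-1-2K$. The leaf reached using only heavy edges has score at least $-2K$.

*If this edge is heavy,* then $\pm u_k(\mathbf x_j)\le\theta-3\tau_j$, so $(\pm z_j-\theta)_+=0$. Let $\ell'$ be the leaf reached by taking the light edge instead, and only heavy edges afterwards. Its sum of penalties is at most that of $\ell$, and $\ell'\le\ell-1$. Hence $\Xi_{\ell'}\ge\Xi_\ell+1$. ∎

### D.4 Proof of Lemma 4

Besides the sensor and query tokens, use one null token, $m$ tree tokens, at most $2Km$ leaf tokens and $KC_V$ pair tokens. Then
$$P\le C\lambda r^{-d}\big(r^{-\gamma d_2/\beta}+W_r\big).$$

**Step 1: Restricted heads.** We first allow an idealized head in which each token has a query label and a key label in $[P]$, stored as the vectors $\mathbf p_a$. A token attends only to tokens whose key label equals its query label. We always choose labels that make this set nonempty.

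Such a head can copy rows from a prescribed token. In particular, using each token's own position for both labels gives an identity head. Every block includes an identity head to retain the existing rows. Its feedforward layer retains them through $x=x_+-(-x)_+$.

*Block 1.* Let $c_P=1-\cos(2\pi/P)\ge8/P^2$. The $P$ hidden units
$$(\mathbf p_a^\top\mathbf p_b-1+c_P)_+/c_P=\mathbf 1\{a=b\}$$
allow the feedforward layer to write arbitrary constants into each token. It writes all labels, type indicators, thresholds, leaf numbers, anchor vectors, squared norms and table entries needed below.

*Block 2.* One head copies $\mathbf y$ to every token. Another $2J$ heads copy to each leaf the readings used by its tests, with $J$ slots for each sign. Unused slots read the first sensor and have threshold $2B_{\mathcal U}$, so they contribute zero. The feedforward layer computes $\Xi_{t\ell}$ exactly.

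*Block 3.* Tree token $t$ attends to its leaves with logits $M\Xi_{t\ell}$ and values $(\mathbf c_{i(t,\ell)},|\mathbf c_{i(t,\ell)}|^2)$. Its output $(\mathbf a_t,b_t)$ satisfies
$$\Delta_{ti}=b_t-2\mathbf a_t^\top\mathbf c_i+|\mathbf c_i|^2.$$
In this head, all other tokens attend to the non-leaf tokens, whose values are zero.

*Block 4.* Pair token $(i,l)$ attends to the tree tokens and the null token. Let $I_{\rm tree}$ and $I_{\rm null}$ be the type indicators of the key token. The logit
$$-\frac{b-2\mathbf a^\top\mathbf c_i+I_{\rm tree}|\mathbf c_i|^2}{16R^2}+I_{\rm null}\log m$$
is bilinear in the stored rows of the two tokens. With value $I_{\rm null}$, the head returns $1/(1+\psi_i)$.

*Block 5.* The first token attends to the pair tokens, with values $A_{il}$ and logits
$$-\frac M{1+\psi_i}+2M_y\mathbf y^\top\mathbf y_l-M_y|\mathbf y_l|^2.$$
The weights factor as $\pi_i\eta_l$. The readout selects the result, which is $T_{\mathbf A}$.

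**Step 2: Ordinary heads.** All weights, activations and logits above are bounded by some $B\le r^{-C}$. Replace each restriction by adding $(2B+1/r)/c_P$ times the inner product of the two labels to the logits. Forbidden tokens then receive total weight at most $Pe^{-1/r}$, and the relative weights of allowed tokens are unchanged.

On its ideal input, each block therefore changes by at most $r^{-C}e^{-1/r}$. Each resulting block has weights at most $r^{-C}$, so it is $r^{-C}$-Lipschitz on inputs bounded by $B+1$. Induction over the five blocks bounds the output error by $r^{-C}e^{-1/r}\le r$.

**Step 3: Size.** We used $D=O(\lambda)$ rows and $O(\lambda)$ heads, each with $O(D^2)$ parameters. The first feedforward layer has width $O(P+D)$, and the others have width $O(D)$. Including the positional matrix and readout, $N=O(\lambda P+\lambda^3)$. This gives the stated bound. ∎

### D.5 Proof of Lemma 5

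Fix an architecture and an integer bound $M$ on its weights, and put $H=CNM$. Attention forms convex combinations of values, so all activations are at most $H^{CL}$. Softmax is $2$-Lipschitz from $\ell_\infty$ to $\ell_1$. Each block is therefore $H^{CL}$-Lipschitz, jointly in its weights and input. The output is $H^{CL^2}$-Lipschitz in the weights and input tokens.

The tokens are Hölder continuous in the sensor positions, with exponent $\min\{\alpha,1\}$. Since $n_x\le N$, there are at most $(1+d_1)N$ weights and sensor coordinates. Discretizing them gives an $\eta$-cover whose logarithmic size is at most $CL^2N\log(NM/\eta)$.

There are at most $N^{4L+3}$ architectures with given $L$ and $N$. If the constant in the lemma is large, each admissible triple $(L,N,M)$ thus needs at most $e^{B/2}$ predictors. There are at most $e^{B/2}$ admissible triples. ∎

### D.6 Proof of Lemma 6

**Assertion 1.** Under $\mu_r$, the coordinates are independent, symmetric and bounded. Hoeffding's inequality gives $\|f_\xi\|_2\ge cr$ except with probability $e^{-c\nu_r}$.

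For a fixed unit vector $g\in L^2$, Bessel's inequality gives $\sum_Q\langle\phi_Q,g\rangle^2\le1/\nu_r$. Hence $|\langle f_\xi,g\rangle|\le c\vartheta r$ except with probability $2e^{-c'\vartheta^2\nu_r}$. Apply this to the $g_j$ and, conditionally, to the other drawn functions of the same or a coarser scale. There are $O(r^{-2d})$ such pairs at scale $r$. The failure probabilities sum to less than $1/8$ when $\iota_0$ is large.

**Assertion 2.** The density $\varrho$ of $\mu_r$ satisfies
$$\varrho\big(\tfrac{\xi+\xi'}2\big)\ge e^{|\xi-\xi'|^2/8}\sqrt{\varrho(\xi)\varrho(\xi')}.$$
For closed sets $A^\pm$, the Prékopa–Leindler inequality therefore gives
$$\mu_r(A^+)\,\mu_r(A^-)\le e^{-\operatorname{dist}(A^+,A^-)^2/4}.\tag{9}$$

Fix a scale $r$, an integer $k\ge1$ and a predictor $T'\in\mathcal F(K_rk/2,\,r^\gamma/8)$. Let $A_i^\pm$ be the set of $\xi$ in the cube such that
$$\|T'(b_{r,i}+f_\zeta)-v^\pm_{r,i}\|_{L^2(\rho_y)}\le r^\gamma/4$$
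for every $\zeta$ in the cube with $|\zeta-\xi|^2<k$. These sets are closed.

They are also at distance at least $2\sqrt k$. Otherwise, a midpoint would put the two targets within $r^\gamma/2$ of each other. By (9) and independence, the probability that $\xi^\pm_{r,i}\in A_i^\pm$ for all $i$ and both signs is at most $e^{-K_rk}$. Summing over $T'$, $k$ and $r$ gives at most $\sum_{r,k}e^{-K_rk/2}<1/8$. Suppose none of these events occurs.

Now let $k=\lfloor\nu_r(\delta/r)^p\rfloor$. We may assume $k\ge1$. If $\xi,\zeta$ lie in the cube and $|\zeta-\xi|^2<k$, then $\|f_\zeta-f_\xi\|_{C^\alpha}\le1$. Since $p\ge2$,
$$\|f_\zeta-f_\xi\|_p^p\le\frac{r^p}{\nu_r}\sum_Q\Big(\frac{|\zeta_Q-\xi_Q|}2\Big)^p\le\frac{r^pk}{\nu_r}\le\delta^p.$$
Thus $f_\zeta-f_\xi\in\mathcal E_{\delta,p}$.

If the Transformer $T$ were within $r^\gamma/8$ of a member of $\mathcal F(K_rk/2,\,r^\gamma/8)$, one of the excluded events would occur. Lemma 5 therefore gives
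$$CL^2N\log(8NM_{\max}/r^\gamma)>K_rk/2,$$
which proves assertion 2. ∎
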